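# Coordinated Vehicle Platooning in Merging Networks: Timetables within a Constant Factor of the Clairvoyant Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** At an isolated highway junction with renewal arrivals, the optimal platooning policy is a threshold rule. We study networks of such junctions. Vehicle classes have fixed routes, independent renewal arrivals with known laws, and convex costs for deviating from a common preferred speed. Nominal travel times are deterministic, overtaking is allowed, and platoon size is unlimited. The objective is the long-run cost of speed changes plus the fuel savings forgone by platoon leaders.

We prove that on every merging network, with entries and exits anywhere, a timetable costs at most an absolute constant times the optimum of a central planner who knows all future arrivals. Under the timetable, a vehicle's trip depends only on its class and its own entry time. The timetable is obtained by rounding a convex program. Our constant, 2016, is large and not optimized.

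We also give a cascade of $n$ junctions on which all fixed threshold rules lose a factor $\Omega(n^{1/3})$. Finally, no non-anticipative policy has a constant guarantee on general networks, even with Poisson arrivals, or under general stationary arrivals, even at one junction.

## 1 Introduction

Vehicles save fuel by traveling in a platoon, but they must first change speed in order to meet. Xiong, Sha and Jin [1] solved this trade-off at one junction without assuming that trip plans are known in advance. For renewal arrivals and a convex speed cost, a vehicle should join its predecessor exactly when its predicted headway is below a threshold. The first problem they leave open is centralized or distributed coordination over a network of junctions.

In this paper, we ask how much a network loses by lacking advance trip plans and central control. The dynamic program of [1] does not extend directly, for three reasons. The traffic leaving a junction depends on the policy used there. A merge pays off for as long as the routes coincide. Convexity also rewards spreading one maneuver over many junctions.

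Earlier work on platooning networks includes distributed controllers [4], dynamic programming for individual trucks [5], and integer programming for known trips on trees [6]. The closest studies are [2] and [3], which apply threshold rules and approximate dynamic programming to cascades and networks and evaluate them by simulation. We know of no previous guarantee for this model that is independent of network size.

Such guarantees are known for the related multi-level aggregation problem. For adversarial requests, Ahmadian et al. [7] obtain a ratio linear in the depth of the tree. For Poisson requests and linear delay, Mari et al. [8] obtain the constant 210. Lu, Ren and Liu [9] improve this constant and allow a request to need any prescribed set of resources. In those models, a request waits without commitment and is then served on its whole path at one instant. Here, a vehicle commits to a speed on entering a zone, and it may change partners at every junction.

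Our main result (Theorem 1) concerns *merging networks*, in which every junction has at most one successor and there are no cycles. They include corridors with any number of on-ramps and off-ramps, where an exiting vehicle leaves the system. We assume fixed routes, independent renewal arrivals with known laws, unlimited platoon size, and a convex speed cost for each class. We show that a fixed timetable is within a factor 2016 of the clairvoyant optimum. Thus foresight, communication and feedback together are worth only a constant factor, whatever the size of the network. The result is structural: the constant is too large to certify savings at present-day platoon sizes.

The proof first reduces any clairvoyant schedule to one time window for each class at each junction. It then builds virtual platoons that drift slowly through the traffic and collect the vehicles they meet. The main difficulty is that different classes need different drift speeds, and each speed creates additional platoons. We place the maneuvers so that a class either shares a standard maneuver or belongs to a set of classes whose total traffic is small.

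Several ingredients are borrowed. Nested power-of-two periods are classical in lot sizing [10], and preset rhythms have been used to control automated traffic [11]. The separation of heavy and light traffic appears in [8]. Dyadic merging under quadratic cost appears in branched transport [12].

We also give weaker bounds for networks with diverges (Theorem 2), and an example on which fixed threshold rules lose a polynomial factor (Proposition 3). Neither hypothesis of Theorem 1 can simply be dropped. On general networks with $N$ junctions and Poisson arrivals, every non-anticipative policy can lose a factor $\Omega(\log N/\log\log N)$ (Theorem 3). With general stationary arrivals, the loss is unbounded at a single junction (Proposition 4).

Section 2 gives the model, and Section 3 proves the main theorem. Section 4 presents the algorithm and its extensions. Section 5 contains the comparison and the lower bounds, and Section 6 concludes.

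## 2 Modeling and Formulation

### 2.1 Modeling

The network has finitely many junctions. As in [1], junction $e$ is preceded on every approach by a *coordinating zone* of length $D_e\ge0$ and is followed by a *cruising zone*.

There are finitely many vehicle classes. Class $r$ has a fixed route, which is a sequence of distinct junctions. We write $e\in r$ if $e$ is on this route, and $\preceq$ for the order along it. Every junction lies on some route. The nominal travel time between consecutive junctions is deterministic and common to all classes.

A class-$r$ vehicle entering its first zone at time $T$ would nominally pass $e$ at time $T+\tau_{r,e}$. It is assigned a delay $u_e\in\mathbb R$ in each zone, with $u_e=0$ if $D_e=0$. It then passes $e$ at time
$$T+\tau_{r,e}+\sum_{e'\preceq e}u_{e'}.$$
Vehicles passing $e$ at the same time form one platoon in its cruising zone. A lone vehicle also counts as a platoon. Platoon size is unlimited, and overtaking is allowed.

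**Assumption 1.**

1. The classes arrive as independent stationary renewal processes. The inter-arrival time $X_r$ is positive and has finite mean $1/\lambda_r$.
2. Each platoon at $e$ costs $K_e\ge0$.
3. A delay $u$ in a zone of length $D>0$ incurs the *adjustment cost* $D\,h_r(u/D)$. The function $h_r:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $h_r(0)=0$ and $h_r(v)\to\infty$ as $|v|\to\infty$.

**Remark 1.** In [1], driving at pace (inverse speed) $z>0$ costs $\psi(z)=c_1z+c_2/z^2$ per unit distance, up to a constant. Take the minimizer $z_0$ as the nominal pace and put $h(v)=\psi(z_0+v)-\psi(z_0)$, with $h(v)=\infty$ for $v\le-z_0$. Let $K_e$ be the saving of one follower. Our total cost is then that of [1], measured from the ideal in which every vehicle drives at its best speed and always follows another. Unlike [1], we use the long-run average cost and permit overtaking. Infinite values of $h_r$ can express speed limits.

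**Definition 1.** The *junction graph* has an arc $e\to e'$ whenever $e'$ immediately follows $e$ on some route. The network is *merging* if this graph is acyclic and has out-degree at most one. Routes may begin and end at any junction.

### 2.2 Policies and benchmark

Consider the vehicles that enter during $[0,H]$. A *clairvoyant schedule* chooses their delays as a measurable, possibly randomized, function of all arrivals. Let $\mathrm{OPT}_H$ be the infimum of the expected cost of such schedules, and put
$$\mathrm{OPT}=\liminf_{H\to\infty}\mathrm{OPT}_H/H.$$

A *non-anticipative policy* chooses each delay when the vehicle enters the zone, using the past of the entire network. A *timetable* is much more restricted: all delays of a vehicle are deterministic periodic functions of its entry time, fixed in advance for each class.

The *rate* of a quantity is the upper limit of its expectation divided by $H$. We write $\mathrm{Cost}(\pi)$ for the cost rate of a policy $\pi$.

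**Problem 1.** Given the network, the costs and the inter-arrival laws, find a non-anticipative policy whose cost is within a constant factor of $\mathrm{OPT}$.

### 2.3 A static program

For $w,d\ge0$, define
$$f_r(w)=\lambda_r\,\mathbb E\frac{X_r}{X_r+w},\qquad 
\varphi_r(d)=\min_{a,b\ge0,\ a+b=d}\{h_r(a)+h_r(-b)\}.$$
The function $f_r$ is positive, continuous and decreasing, with $f_r(0)=\lambda_r$. It estimates the platoon rate of class $r$ alone when each vehicle has a time window of length $w$.

The function $\varphi_r$ is convex, nondecreasing, lower semicontinuous and coercive, with $\varphi_r(0)=0$. Since $a+b=2v$ implies $\max(a,b)\ge v$, we have
$$\min\{h_r(v),h_r(-v)\}\le\varphi_r(2v)\qquad(v\ge0).\tag{1}$$

The program has variables $x_e\ge0$, representing platoon rates, and $d_{r,e}\ge0$ for $e\in r$, representing ranges of pace. Put
$$w_{r,e}=\sum_{e'\preceq e}D_{e'}d_{r,e'},\qquad 
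\Phi_r(d)=\sum_{e\in r}D_e\,\varphi_r(d_{r,e}),$$
where $d_{r,e}=0$ if $D_e=0$. The program is
$$V=\min\ \frac1{11}\sum_r\lambda_r\Phi_r(d)+\sum_eK_ex_e\tag{2}$$
subject to
$$\sum_{r\ni e}f_r(w_{r,e})\Big(1-\sqrt{3w_{r,e}x_e}\Big)_+^2\le 6x_e\qquad\text{for every }e.\tag{3}$$

Every feasible point has $x_e>0$. Constraint (3) is closed, and it always holds at $x_e=\sum_r\lambda_r/6$. We may therefore bound $x$ by this value, and coercivity shows that the minimum is attained. Section 4 shows that the program is convex.

## 3 Near-Optimal Policy under General Renewal Arrivals

**Theorem 1.** *Under Assumption 1, every merging network has a timetable $\pi$ such that*
$$V\le \mathrm{OPT}\le \mathrm{Cost}(\pi)\le 2016\,V.$$
*Moreover, fix any horizon and any clairvoyant schedule of finite expected cost. Some timetable has, in expectation per unit time, at most $22$ times its adjustment cost for every class, and at most $2016$ times its number of platoons at every junction.*

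The timetable can be read as a family of virtual platoons. Some travel at the nominal speed, and others travel faster or slower for a limited distance. A vehicle joins a sparser virtual platoon whenever it meets one. A virtual platoon that nobody joins costs nothing.

We first show that every clairvoyant schedule yields a feasible point of the program. We then turn any feasible point of finite cost into a timetable.

### 3.1 Lower bound on the clairvoyant cost

**Proposition 1.** *Let Assumption 1 hold on an arbitrary network. Consider a clairvoyant schedule of finite expected cost on $[0,H]$. Let $Hx_e$ be its expected number of platoons at $e$, and let $HA_r$ be the expected adjustment cost of class $r$. Then there is a vector $d$ such that $(d,x)$ satisfies (3) and $\lambda_r\Phi_r(d)\le11A_r$ for all $r$. In particular, $V\le\mathrm{OPT}$.*

The proposition follows from the next two lemmas.

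#### 3.1.1 Time windows

**Lemma 1.** *There are a vector $d$ with $\lambda_r\Phi_r(d)\le11A_r$ for all $r$, and deterministic intervals $I_{r,e}$ of length $w_{r,e}$, with the following property. Call a class-$r$ vehicle regular at $e$ if its passage time minus its entry time lies in $I_{r,e}$. The expected number of such vehicles is at least $\frac9{11}\lambda_rH$.*

*Proof.* Fix $r$. Give a set of delay vectors the probability equal to the expected number of class-$r$ vehicles with delays in that set, divided by $\lambda_rH$. Under this law let $U_e=u_e/D_e$, or $U_e=0$ if $D_e=0$. Then
$$A_r=\lambda_r\sum_{e\in r}D_e\,\mathbb E h_r(U_e).$$
A coercive convex function grows at least linearly, so each $U_e$ is integrable.

Put $\delta=1/11$. For an integrable $Z\ge0$, let
$$M(Z)=\max\{\mathbb E[ZG]/\delta:\ 0\le G\le1,\ \mathbb EG=\delta\}.$$
This is the mean of the top $\delta$ fraction of $Z$, known as the conditional value-at-risk [13]. It is subadditive and positively homogeneous, and $\mathbb P(Z>M(Z))\le\delta$. For convex $g\ge0$, Jensen's inequality gives $\delta\,g(M(Z))\le\mathbb Eg(Z)$.

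Let $a_e=M(U_e^+)$, $b_e=M(U_e^-)$ and $d_{r,e}=a_e+b_e$. Since $h_r(0)=0$,
$$\mathbb Eh_r(U_e)=\mathbb Eh_r(U_e^+)+\mathbb Eh_r(-U_e^-)\ge\delta\,\varphi_r(d_{r,e}).$$
This proves the cost bound.

By subadditivity, the cumulative delay at $e$ exceeds $\sum_{e'\preceq e}D_{e'}a_{e'}$ with probability at most $\delta$. It is below $-\sum_{e'\preceq e}D_{e'}b_{e'}$ with probability at most $\delta$. Take $I_{r,e}$ to be the closed interval between these two numbers, shifted by $\tau_{r,e}$. ∎

#### 3.1.2 Number of platoons

**Lemma 2.** *With $d$ as in Lemma 1, the pair $(d,x)$ satisfies (3).*

*Proof.* Fix $e$ and omit it from the notation. Let $S$ be the set of classes through $e$ with $3w_rx<1$. We may assume that $S$ is nonempty. Put $F=\sum_{r\in S}f_r(w_r)$.

Give each regular vehicle of a class $r\in S$ the weight $\theta_r=f_r(w_r)/\lambda_r$, and give all other vehicles weight zero. The expected total weight is at least $\frac9{11}FH$. Let $Q$ be the sum, over platoons, of the squared weight of the platoon. Applying Cauchy–Schwarz over platoons and then over outcomes gives
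$$\Big(\tfrac9{11}FH\Big)^2\le Hx\cdot\mathbb EQ.\tag{4}$$
We expand $Q$ over ordered pairs of vehicles, including the diagonal.

*Pairs from one class.* Two regular class-$r$ vehicles in one platoon entered within $w_r$ of each other. Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X_r$, and let $\nu$ be the first index at which their sum exceeds $w_r$. The expected number of such ordered pairs is at most $2\lambda_rH\,\mathbb E\nu$.

As in the renewal bound of [14], Wald's identity gives
$$\theta_r\,\mathbb E\nu=\mathbb E\sum_{i\le\nu}\frac{X^{(i)}}{X^{(i)}+w_r}\le2.$$
Indeed, the terms with $i<\nu$ sum to at most one, and the last term is at most one. These pairs therefore contribute at most $4Hf_r(w_r)$ to $\mathbb EQ$.

*Pairs from different classes.* For regular vehicles of classes $r\ne r'$ in one platoon, the difference of entry times lies in a fixed interval of length $w_r+w_{r'}$. By independence and stationarity, the expected number of such pairs is at most $H\lambda_r\lambda_{r'}(w_r+w_{r'})$.

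Summing the two contributions gives
$$\mathbb EQ\le H\Big(4F+2F\sum_{r\in S}f_r(w_r)w_r\Big).$$
Insert this into (4), use $(9/11)^2>2/3$, and divide by $\frac23FH^2$. We obtain
$$\sum_{r\in S}f_r(w_r)(1-3w_rx)\le6x.$$
Since $(1-\sqrt z)^2\le1-z$ on $[0,1]$, inequality (3) follows. ∎

### 3.2 The timetable

**Proposition 2.** *Let Assumption 1 hold on a merging network. Let $(d,x)$ satisfy (3), with every $\Phi_r(d)$ finite. There is a timetable under which each class-$r$ vehicle has adjustment cost at most $2\Phi_r(d)$, and the platoon rate at each junction $e$ is at most $2016\,x_e$.*

#### 3.2.1 Construction

Put $p_e=1/(12x_e)$. If $w_{r,e}<p_e$, then the squared factor in (3) exceeds $1/4$. Hence
$$\sum_{r\ni e:\ w_{r,e}<p_e}f_r(w_{r,e})\le24x_e=\frac2{p_e}.\tag{5}$$

**Coordinates.** The junction graph is a forest. We can therefore shift the clocks at the junctions and entries so that all nominal travel times are zero. Entry times are measured on these shifted clocks in the rest of this section.

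For the same reason, we can assign positions $\xi_e$ such that $\xi_{e'}-\xi_e=D_{e'}$ for every arc $e\to e'$. Zone $e$ is then the interval $[\xi_e-D_e,\xi_e]$. Let $o_r$ be the start of the first zone of class $r$.

We describe a trip by a continuous piecewise linear function $Y$ of position, with $Y(o_r)=T$. The vehicle passes $e$ at time $Y(\xi_e)$. By Jensen's inequality, its adjustment cost is at most $\int h_r(Y'(s))\,ds$.

**Levels.** For $e\in r$ with $w_{r,e}>0$, put
$$k_{r,e}=\big\lfloor\log_2\min(w_{r,e},p_e)\big\rfloor.$$
Let $\mathcal K_r$ be the finite set of these integers. For each $k\in\mathcal K_r$, make the following choices.

- The *target* $e(r,k)$ is the first junction on the route with $\min(w_{r,e},p_e)\ge2^k$.
- Its distance from the entry is $t_{r,k}=\xi_{e(r,k)}-o_r>0$.
- The length $L_{r,k}$ is the integer power of two in $(t_{r,k}/4,\ t_{r,k}/2]$.
- The *sweep interval* is $J_{r,k}=[\xi_{e(r,k)}-2L_{r,k},\ \xi_{e(r,k)}-L_{r,k}]$.
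- The period is $P_k=2^k/9$.
- The sign $\sigma_{r,k}\in\{-1,1\}$ minimizes $h_r(\sigma P_k/L_{r,k})$.

**Tracks.** For each $z\in P_k\mathbb Z$, class $r$ has two *level-$k$ tracks* in the position–time plane. The *flat track* is the line $y=z$ over the whole route. The *sweeper* is the segment
$$y=z+\sigma_{r,k}P_k\,\frac{s-\min J_{r,k}}{L_{r,k}},\qquad s\in J_{r,k}.$$
A sweeper thus runs from one level-$k$ flat track to an adjacent one.

**Motion.** The *rank* of a point is the highest level of a class-$r$ track through it, or $-\infty$ if there is none. At a point of rank $k$, the vehicle follows the level-$k$ track through that point, taking the flat track if there is a choice. At a point of rank $-\infty$, it keeps $Y$ constant.

The rank never decreases. At each rank, the vehicle uses at most one sweeper and then one flat track. The tracks of each level form a closed, locally finite union of segments, so this rule defines $Y$ with finitely many pieces.

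Let $P$ be the largest period of class $r$, or $P=1$ if $\mathcal K_r$ is empty. Adding $P$ to $T$ adds $P$ to $Y$. The delays are therefore periodic and bounded, and we have defined a timetable.

**Lemma 3.** *For each $e\in r$, the passage time $Y(\xi_e)$ is nondecreasing in $T$. If $w_{r,e}>0$, the vehicle has rank at least $k_{r,e}$ at $e$.*

*Proof.* The future motion depends only on the current point. Two trajectories of one class therefore coincide after meeting, and continuity gives monotonicity.

Let $k=k_{r,e}$. The target $e(r,k)$ is no later than $e$, so $J_{r,k}$ ends by $\xi_e$. Suppose that the trajectory meets no level-$k$ flat track over $J_{r,k}$. It then crosses a rectangle $J_{r,k}\times(z,z+P_k)$ from one side to the other. A sweeper is a diagonal of this rectangle, so the trajectory meets it. In either case the rank reaches at least $k$. ∎

#### 3.2.2 Adjustment cost

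**Lemma 4.** *Every class-$r$ vehicle has adjustment cost at most $2\Phi_r(d)$.*

*Proof.* Omit $r$ from the notation. The slope of $Y$ is zero except on sweepers. By (1),
$$\int h(Y')\le\sum_{k\in\mathcal K}L_k\,h\Big(\frac{\sigma_kP_k}{L_k}\Big)
\le\sum_{k\in\mathcal K}L_k\,\varphi\Big(\frac{2P_k}{L_k}\Big)
\le\frac12\sum_{k\in\mathcal K}t_k\,\varphi\Big(\frac{15}{16}\cdot\frac{2^k}{t_k}\Big).\tag{6}$$
The last step uses $t_k/4<L_k\le t_k/2$ and $8/9<15/16$.

Let $w(s)$ be the continuous function with $w(o)=0$ and slope $d_e$ in zone $e$. Define
$$B_k=\{s\in[o,o+t_k]:\ 2^{k-4}<w(s)\le2^k\}.$$
Since $w(o+t_k)\ge2^k$, we have $\int_{B_k}w'=\frac{15}{16}2^k$. Jensen's inequality, applied to $w'\mathbf 1_{B_k}$ on $[o,o+t_k]$, gives
$$t_k\,\varphi\Big(\frac{15}{16}\cdot\frac{2^k}{t_k}\Big)\le\int_{B_k}\varphi(w').$$
Each position lies in at most four of the sets $B_k$. Hence (6) is at most $2\int\varphi(w')=2\Phi(d)$. ∎

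#### 3.2.3 Platoon rate

We first bound the rate at which one class can occupy a given set of passage times.

**Lemma 5.** *Fix $e\in r$ and $c,w>0$. Let $Z$ be a discrete $P$-periodic set with at most $c/w$ points per unit time. The rate of points of $Z$ at which some class-$r$ vehicle passes $e$ is at most $(1+c)f_r(w)$.*

*Proof.* By Lemma 3, the entry times that lead to a given $z\in Z$ form a bounded interval. The left endpoints of the nonempty intervals form a periodic set $\Gamma$ of density at most $c/w$.

Consider the first vehicle to enter in one of these intervals, at time $T$, and let $X$ be the time since the previous class-$r$ arrival. Then $[T-X,T]$ meets $\Gamma$, except possibly for the first vehicle of the horizon. For fixed $X$, the times $T$ with this property fill a fraction at most $\min(1,cX/w)$ of each period. By stationarity, the rate in question is at most
$$\lambda_r\,\mathbb E\min\Big(1,\frac{cX_r}{w}\Big)\le\lambda_r\,\mathbb E\frac{(1+c)X_r}{X_r+w}=(1+c)f_r(w).\qquad∎$$

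**Lemma 6.** *The platoon rate at $e$ is at most $2016\,x_e$.*

*Proof.* Let $\ell=\lfloor\log_2p_e\rfloor$, so that $2^{-\ell}\le24x_e$. We count the occupied passage times in four groups.

**(a) Classes with $w_{r,e}<p_e$.** If $w_{r,e}=0$, the class contributes at most $\lambda_r=f_r(0)$.

Otherwise let $j=k_{r,e}$, so that $2^j>w_{r,e}/2$. By Lemma 3, each vehicle is on a track of level at least $j$. Flat tracks of these levels lie in $P_j\mathbb Z$, and the level-$j$ sweep has ended. The possible passage times therefore have density at most
$$\frac1{P_j}+\sum_{k>j}\frac1{P_k}=\frac{18}{2^j}\le\frac{36}{w_{r,e}}.$$
By Lemma 5 and (5), all these classes together contribute at most $37\cdot24x_e=888x_e$.

Every remaining class has $k_{r,e}=\ell$. Each of its vehicles is either on a flat track of level at least $\ell$, or in the interior of a sweeper of level $k>\ell$.

**(b) Flat tracks.** These lie in the common grid $P_\ell\mathbb Z$. They contribute at most $9\cdot2^{-\ell}\le216x_e$.

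For the sweepers, fix $k>\ell$ and consider the remaining classes for which $\xi_e$ is interior to $J_{r,k}$. Their targets lie strictly downstream of $e$. Let $g$ be the first junction strictly downstream of $e$ with $p_g\ge2^k$. Because the network is merging, $g$ depends only on $e$ and $k$. It lies on the route of each such class, no later than that class's target.

**(c) Sweepers with target $g$.** For these, $L_{r,k}$ is the unique power of two $L$ with $L<\xi_g-\xi_e<2L$. All such classes thus have the same sweep interval, and their sweepers differ only in sign. Together they contribute at most $2/P_k$. The sum over $k>\ell$ is at most $18\cdot2^{-\ell}\le432x_e$.

**(d) Sweepers with a target beyond $g$.** Since $g$ precedes the target, $\min(w_{r,g},p_g)<2^k$. Thus $w_{r,g}<2^k\le p_g$. Applying (5) at $g$ and summing over these classes gives
$$\sum_r f_r(2^k)\le\sum_r f_r(w_{r,g})\le\frac2{p_g}\le2\cdot2^{-k}.$$
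The level-$k$ sweepers of one class have density $9/2^k$. By Lemma 5, these classes contribute at most $20\cdot2^{-k}$. The sum over $k>\ell$ is at most $20\cdot2^{-\ell}\le480x_e$.

The total is at most $(888+216+432+480)x_e=2016\,x_e$. ∎

Lemmas 4 and 6 prove Proposition 2.

*Proof of Theorem 1.* Proposition 1 gives $V\le\mathrm{OPT}$. A timetable is a particular schedule, so $\mathrm{OPT}\le\mathrm{Cost}(\pi)$. Applying Proposition 2 to a minimizer of (2) gives
$$\mathrm{Cost}(\pi)\le2\sum_r\lambda_r\Phi_r(d)+2016\sum_eK_ex_e\le2016\,V.$$
For the second assertion, apply Proposition 2 to the point $(d,x)$ supplied by Proposition 1. ∎

## 4 Solution Algorithm

### 4.1 Convex optimization and rounding

**Lemma 7.** *The program (2)–(3) is convex.*

*Proof.* The objective is convex, and $w$ is linear in $d$. For $w>0$,
$$f_r'(w)=-\lambda_r\mathbb E\frac{X_r}{(X_r+w)^2},\qquad f_r''(w)=2\lambda_r\mathbb E\frac{X_r}{(X_r+w)^3}.$$
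Cauchy–Schwarz gives $2(f_r')^2\le f_rf_r''$, so $\beta=1/f_r$ is positive and concave.

The function $\alpha=(1-\sqrt{3wx})_+$ is nonnegative and jointly convex in $(w,x)$. The map $(\alpha,\beta)\mapsto\alpha^2/\beta$ is convex, nondecreasing in $\alpha\ge0$ and nonincreasing in $\beta>0$. Hence each term on the left of (3) is convex. ∎

**Algorithm 1 (Timetable design).**

1. Solve (2)–(3) and set $p_e=1/(12x_e)$.
2. For each class, compute the levels, targets and tracks of Section 3.2.1.
3. When a vehicle enters, trace its curve $Y$ and assign the delays $u_e=Y(\xi_e)-Y(\xi_e-D_e)$.

The program has one variable for each junction and one for each pair of a class and a junction on its route. Step 3 uses no information about other vehicles. An exact minimizer is not needed, since a feasible point of value $(1+\epsilon)V$ gives the ratio $2016(1+\epsilon)$.

### 4.2 Networks with diverges

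Call a network a *one-way tree* if its junction graph is an orientation of a forest. Such a network may have both merges and diverges. Let $\Delta\ge1$ bound the total zone length of any route divided by any positive zone length.

**Theorem 2.** *Under Assumption 1, there is a timetable with $\mathrm{Cost}(\pi)\le2016\,\kappa\,\mathrm{OPT}$ in each of the following cases.*

1. *The classes can be partitioned into groups that each form a merging network, and at most $\kappa$ groups use any junction.*
2. *The network is a one-way tree, and $\kappa=1+\log_2\Delta$.*
3. *The network is a one-way tree, every $h_r$ is positively homogeneous (as for linear waiting costs), and $\kappa=1$.*

*Proof.* Take a minimizer $(d,x)$ of (2). Proposition 1 holds on every network, so it suffices to compare with $V$.

1. The restriction of $(d,x)$ to any group satisfies (3). Apply Proposition 2 to each group and add the platoon rates.

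2. The coordinates of Section 3.2.1 still exist. Replace $J_{r,k}$ by an interval $[mL_{r,k},(m+1)L_{r,k}]$ with $m\in\mathbb Z$ that is contained in $[o_r,\xi_{e(r,k)}]$. Such an interval exists because $2L_{r,k}\le t_{r,k}$. Lemmas 3–5 and counts (a) and (b) are unchanged.

   At most $2+\log_2\Delta$ lengths occur. For each length, at most one such interval has $\xi_e$ in its interior. Counting as in (c), the sweepers contribute at most $432(2+\log_2\Delta)x_e$. The platoon rate is therefore at most $(1968+432\log_2\Delta)x_e$.

3. Now $L\,h_r(\sigma P_k/L)$ does not depend on $L$. Move all sweeps of a class into the interior of its first zone of positive length, shortening them as needed. Lemmas 3–5 remain valid. No sweeper reaches a junction, so only counts (a) and (b) are needed. ∎

## 5 Performance Comparison and Limits

### 5.1 Comparison with threshold rules

The rule of [1] has constants $c\le\theta$. A vehicle's predicted headway $s$ is its gap to the preceding vehicle plus that vehicle's time reduction. The vehicle reduces its travel time by $s$ if $s\le\theta$, and by $c$ otherwise. The first vehicle uses $c$.

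**Proposition 3.** *Consider $n$ junctions in series, with $D_e=K_e=1$. A single class traverses them all, with $X\equiv1$ and $h(v)=v^2$. Then $\mathrm{OPT}$ and the cost of Algorithm 1 are $\Theta(n^{1/3})$. Every choice of fixed threshold parameters $(c_e,\theta_e)$ at the junctions costs $\Omega(n^{2/3})$.*

*Proof.* Here $f(w)=1/(1+w)$ and $\varphi(d)=d^2/2$. Number the junctions $e=1,\dots,n$. The choice $w_e=e^{2/3}$ and $x_e=1/(3w_e)$ is feasible and has value $O(n^{1/3})$.

Conversely, by (5), either $w_e\ge p_e$ or $f(w_e)\le24x_e$. In both cases $x_e\ge1/(24(1+w_n))$. Every feasible point therefore has value at least
$$\frac{w_n^2}{22n}+\frac{n}{24(1+w_n)}=\Omega(n^{1/3}).$$
Theorem 1 gives the first claim.

Now suppose that platoons of $p$ vehicles reach a threshold junction at intervals $p$. With $m=1+\lfloor(\theta_e-c_e)/p\rfloor$, the rule combines each $m$ consecutive platoons, using the reductions $c_e+jp$ for $0\le j<m$. The output has the same form, with $p$ replaced by $mp$.

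Let $p^*$ be the final spacing. The platoon cost rate is at least $n/p^*$, which settles the case $p^*=1$. If $p^*>1$, consider the last junction with $m\ge2$. Its adjustment cost rate is at least the variance of the reductions, namely
$$p^2(m^2-1)/12\ge(p^*)^2/16.$$
Finally, $n/p^*+(p^*)^2/16=\Omega(n^{2/3})$. ∎

The exponent $1/3$ is familiar from branched transport [12]. Threshold rules miss it because they complete each merge within a single zone.

### 5.2 General networks

The next construction is motivated by lower bounds for stochastic set cover [15]. It shows that some restriction on topology is necessary, and it is not intended as a realistic road layout.

**Theorem 3.** *For infinitely many $N$, there is an acyclic network of $N$ junctions, satisfying Assumption 1 with Poisson arrivals and a common $h$, on which every non-anticipative policy has*
$$\mathrm{Cost}(\pi)\ge\Omega\Big(\frac{\log N}{\log\log N}\Big)\,\mathrm{OPT}.$$

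*Proof.* Let $k$ be a large integer, and let $n$ be a prime between $4k^{4k+1}$ and $8k^{4k+1}$. Let $h=0$ on $[0,1]$ and $h=\infty$ elsewhere. The instance is as follows.

- There are $n$ *feeders* $i\in\{0,\dots,n-1\}$, each with $D=n$ and $K=k^4/n$.
- There are $n^2$ *collectors*, each with $D=0$ and $K=1/n$. They are indexed by the polynomials $q(i)=(ai+bi^2)\bmod n$.
- Class $(i,q)$ has Poisson rate $k/n^2$. It travels from feeder $i$ to collector $q$ in nominal time $q(i)+3n(n-i)$.

The total arrival rate is $kn$. For a vehicle at feeder $i$, let $T$ now denote its nominal passage time there plus $3n(n-i)$, and take the nominal time from entry to feeder to be $1$. The vehicle chooses $y\in[T,T+n]$. It shares a feeder platoon with the vehicles that choose the same $i$ and $y$, and it passes its collector at time $y+q(i)$.

We show that $\mathrm{OPT}\le5$, while every non-anticipative policy costs at least $k/2$. Since $N=n+n^2$ and $\log N=\Theta(k\log k)$, this proves the theorem.

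**The clairvoyant schedule.** Mark each pair $(i,z)$, for $z\in\mathbb Z$, independently with probability $k^{-4}$. At each collector, sort the vehicles into blocks $[s,s+n/2)$ according to $T+q(i)$. Split each block into as few groups of at most $k$ vehicles as possible.

A group can meet at its collector at any integer time $t\in[s+n/2,s+n]$. Choose $t$ so that $(i,t-q(i))$ is marked for every member. Each of the at least $n/4$ candidates succeeds independently with probability at least $k^{-4k}$. No candidate succeeds with probability at most $e^{-k}$, and in that case the members take zero delay.

Marked feeder platoons have cost rate at most $n\cdot k^{-4}\cdot k^4/n=1$. A block has at most $3/2$ groups in expectation. Successful groups thus have collector cost rate at most $n^2\cdot(3/n)\cdot(1/n)=3$. Failures add at most $k(k^4+1)e^{-k}\le1$. Hence $\mathrm{OPT}\le5$.

**Non-anticipative policies.** Fix $H$. We may suppose that the expected cost is at most $kH$. Call a cell $(i,z)$ *used* if some vehicle at feeder $i$ has $\lfloor y\rfloor=z$. Each used cell costs at least $k^4/n$, so the expected number of used cells is at most $nH/k^3$.

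Call a vehicle a *follower* if it shares its collector platoon with a vehicle from a lower-numbered feeder. Let $S_{i,z}$ be the set of collectors $q$ that some vehicle from a feeder $j<i$ passes during $[z+q(i),z+q(i)+1)$. Let $W_{i,z}$ count the vehicles of the classes $(i,q)$, for $q\in S_{i,z}$, that have $T\in[z-n,z+1)$. Every follower in cell $(i,z)$ is counted by $W_{i,z}$.

The vehicles that determine $S_{i,z}$ have $T<z+n$. Because of the offsets $3n(n-i)$, they enter and commit before any feeder-$i$ vehicle with $T\ge z-n$ enters. Given $S_{i,z}$, the variable $W_{i,z}$ is therefore Poisson with mean at most $2k|S_{i,z}|/n$.

Each vehicle contributes to at most one set $S_{i,z}$ for each $i$. Hence
$$\mathbb E\sum_{i,z}|S_{i,z}|\le kn^2H.$$

Two distinct members $q,q'$ of $S_{i,z}$ are witnessed by vehicles whose collector passage times $t,t'$ satisfy
$$\lfloor t\rfloor-q(i)=\lfloor t'\rfloor-q'(i)=z.$$
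Their values of $T$ differ by at most $3n$. The expected number of ordered vehicle pairs that are this close is at most $6k^2n^3H$. Each pair can witness at most two cells, because $q-q'$ is a nonconstant polynomial of degree at most two modulo $n$. Consequently,
$$\mathbb E\sum_{i,z}|S_{i,z}|^2\le13k^2n^3H,\qquad 
\mathbb E\sum_{i,z}W_{i,z}^2\le2k^2nH+52k^4nH\le54k^4nH.$$
By Cauchy–Schwarz over the used cells, the expected number of followers is at most $\sqrt{54k}\,nH$.

The non-followers in one collector platoon belong to one class and entered within $n$ of each other. The expected number of vehicles that have an earlier arrival of their own class within $n$ is at most $k^2H$. The expected number of collector platoons is thus at least
$$\big(kn-\sqrt{54k}\,n-k^2\big)H.$$
Each costs $1/n$, so the expected cost is at least $kH/2$ for large $k$. ∎

### 5.3 Correlated arrivals

The renewal assumption cannot be replaced by stationarity. The argument adapts the lower bound of Fotakis for online facility location [16].

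**Proposition 4.** *Consider one junction with $D=K=1$ and $h(v)=|v|$. For every integer $m\ge2$, there is a stationary process of batch arrivals for which every non-anticipative policy costs at least $(m/4)\,\mathrm{OPT}$.*

*Proof.* Put $B=6m^2$ and $I_0=[0,1)$. For $j=1,\dots,m$, divide $I_{j-1}$ into $B$ equal parts, and choose $I_j$ uniformly among all parts except the first. Wave $j$ consists of $B^j/m$ vehicles arriving at the left endpoint $a_j$ of $I_j$. Repeat independent copies of this burst every three time units, with a uniformly random phase that we reveal to the policy. As before, shift the junction clock so that the nominal travel time is zero.

A clairvoyant schedule forms one platoon at $a_m$. It pays at most $1+\sum_j(B^j/m)B^{-j}=2$ per burst.

For a non-anticipative policy, charge to the burst its adjustment costs and all platoons in $[-1,2)$. Call wave $j$ *costly* if, just before it arrives, either $m$ platoons are already scheduled in $[-1,2)$, or no scheduled platoon is within $mB^{-j}$ of $a_j$.

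If fewer than $m$ platoons are scheduled there, the conditional probability that the wave is not costly is at most $m(2m+1)/(B-1)\le1/2$. The expected number of costly waves is therefore at least $m/2$.

If the first condition ever holds, the burst is charged at least $m$. Otherwise, each costly wave either opens a platoon in $[-1,2)$ or pays at least $1$ in adjustments. The charge is thus at least the number of costly waves, and its expectation is at least $m/2$. ∎

## 6 Concluding Remarks

For merging networks under Assumption 1, one convex program determines the clairvoyant platooning cost up to an absolute constant, and a timetable attains that cost up to the same constant. Fixed threshold rules can lose a polynomial factor. On general networks, or under general stationary arrivals, no non-anticipative policy has a constant guarantee.

Three questions remain. First, the constant 2016 should be reducible, and a small constant would make the guarantee useful in practice. Second, we do not know whether the factor $\log\Delta$ in Theorem 2 is necessary for general convex costs on trees. Third, our model leaves out route choice, random travel times and interaction with other traffic.
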